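\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\DeclareMathOperator{\dist}{dist}
\newcommand{\eu}{\mathrm{e}}

\begin{document}

\title{The Locality of Pseudo-scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
  A pseudo-schedule assigns time slots (colors) to the nodes of a broadcast
  network so that the collision-free links connect the network. The known
  algorithms with colors linear in the maximum degree $\Delta$ rely on a
  spanning tree. This paper determines how much of an $n$-node network a node
  really has to see. For all sufficiently large $\Delta$, a randomized LOCAL
  algorithm finds a pseudo-schedule with $11\Delta$ colors in
  $O(\log_\Delta n+\log^*\Delta)$ rounds, with no tree or leader given.
  Conversely, $\Omega(\log_\Delta n)$ rounds are needed to use at most
  $10^{-4}\Delta^2/\ln\Delta$ colors, even on trees. The bounds match whenever
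  $\Delta\le n^{1/\log^* n}$. If also $\Delta\ge(\ln n)^{16}$, then
  $5.5\Delta$ colors and $O(\log n)$-bit messages suffice, and every link has a
  collision-free detour of $O(\log_\Delta n)$ hops, which is optimal up to a
  constant factor.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Transceivers that share a broadcast medium have to take turns. In a
time-division protocol each node owns one slot of a repeating frame, so a
schedule is a vertex coloring and the frame length is the number of colors.
A \emph{strict schedule}, or distance-2 coloring, keeps every link free of
collisions. It may need on the order of $\Delta^2$ colors, where $\Delta$ is
the maximum degree.

Joseph and DiPippo~\cite{jd} proposed asking only that the collision-free links
connect the network, and called such a coloring a \emph{pseudo-schedule}. They
gave a centralized algorithm with $2\Delta$ colors. They also gave a
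decentralized one, the $d$-band algorithm, which uses at most $6(\Delta-1)$
colors when it is supplied with a shortest path tree.

The shorter frame appears to have a price. A node can check a strict schedule by
looking two hops away, whereas connectivity is a global property. Both
algorithms of~\cite{jd} work along a spanning tree, and building one takes
$\Omega(n)$ rounds of communication already on an $n$-node cycle. For the
ad-hoc networks that motivate pseudo-scheduling, the basic question is thus how
far a node must look in order to choose its slot in a frame of linear length.

This paper shows that the answer is $\log_\Delta n$ hops, up to a constant
factor and an additive $O(\log^*\Delta)$. The following hold for all $\Delta$
above an absolute constant.
\begin{itemize}
\item A randomized algorithm finds a pseudo-schedule with $11\Delta$ colors in
  $O(\log_\Delta n+\log^*\Delta)$ rounds on every connected graph
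  (Theorem~\ref{thm:main}). For $\Delta=n^{\Omega(1)}$ this is $O(\log^*n)$
  rounds, whatever the diameter.
\item If $\Delta\ge(\ln n)^{16}$, the same time suffices with $O(\log n)$-bit
  messages and $5.5\Delta$ colors, and routes are lengthened by a factor of only
  $O(\log_\Delta n)$ (Theorem~\ref{thm:short}). This version uses a fixed table
  of random choices, whose existence we prove nonconstructively.
\item With at most $(\log_\Delta n-27)/6$ rounds, more than
  $10^{-4}\Delta^2/\ln\Delta$ colors are needed, even on trees. The
  $O(\log_\Delta n)$ factor on route lengths is also unavoidable
  (Theorem~\ref{thm:lower}).
\end{itemize}
So there is a threshold. An algorithm that stops well before $\log_\Delta n$
rounds saves at most a factor $O(\log\Delta)$ over strict scheduling in the worst
case. For $\Delta\le n^{1/\log^*n}$, a constant multiple of $\log_\Delta n$
rounds yields the optimal order $\Delta$.

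The natural approach is to compute a connected spanning subgraph with $O(n)$
edges and to schedule that. This cannot reach the threshold. In a graph of
constant degree and logarithmic girth, every edge looks like a bridge for
$\Omega(\log n)$ rounds, and a large $\Delta$ elsewhere in the network does not
help. We instead allow many more edges, but arrange that all except two forests
of them are thinly spread over the neighborhoods of the graph.

Definitions follow below, and \S\ref{sec:related} discusses earlier work. The
coloring routine is given in \S\ref{sec:palette}, the main algorithm in
\S\ref{sec:forest}, and its short-message variant in \S\ref{sec:short}. The
lower bound is proved in \S\ref{sec:lower}, and \S\ref{sec:conc} lists what
remains open.

\subsection{Definitions}
\label{sec:def}

Let $G=(V,E)$ be a connected simple graph with $n$ vertices and maximum degree
$\Delta$. We write $N[v]$ for the closed neighborhood of $v$ and $\dist$ for
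distance, both always in $G$. Throughout, $\Delta$ exceeds a sufficiently large
absolute constant, and
\[
  L=\log_\Delta n>1 .
\]
(For bounded $\Delta$, a strict schedule with $O(1)$ colors can be found in
$O(\log^*n)$ rounds~\cite{linial}.)

We use the terminology of~\cite{jd}. Given a coloring $l$ and an edge $uv$, the
pair $(u,v)$ is \emph{nonconflicting} iff $l(u)\ne l(x)$ for all
$x\in N[v]-\{u\}$. A directed path is nonconflicting iff all its steps are. The
coloring is a \emph{pseudo-schedule} iff every vertex has a nonconflicting path
to every other. It is an \emph{$H$-pseudo-schedule}, for a connected spanning
subgraph $H$, iff every edge of $H$ is nonconflicting in both directions. Its
\emph{stretch} is the least $\sigma$ such that, for all adjacent $u$ and $v$,
some nonconflicting path from $u$ to $v$ has length at most $\sigma$.

Our model is the standard LOCAL model~\cite{linial}. Vertices have distinct
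identifiers of size $n^{O(1)}$ and private randomness. Each knows $n$, $\Delta$
and the identifiers of its neighbors. In every synchronous round it may send a
message to each neighbor, and local computation is free. The CONGEST model limits
messages to $O(\log n)$ bits. We order vertices by identifier, and edges
lexicographically by the identifiers of their ends.

A \emph{constraint} of a subgraph $H$ is a triple $(u,v,x)$ with $uv\in E(H)$ and
$x\in N[v]-\{u\}$. It is satisfied iff $l(u)\ne l(x)$. A \emph{charging} assigns
every constraint $(u,v,x)$ to one of $u$ and $x$. Its \emph{load} is the largest
number of constraints assigned to one vertex. We say that a charging has been
computed once every $v$ knows the assignment of all constraints with middle
vertex $v$.

A rooted forest has a \emph{standard charging}. For a vertex $w$ with parent
$w'$, assign each constraint $(w,w',x)$ to $w$ and each constraint $(w',w,x)$ to
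$x$. A vertex receives at most $\Delta$ constraints of the first kind and
$\Delta+1$ of the second, so the load is at most $2\Delta+1$. This is the count
behind the twice-degree algorithm of~\cite{jd}.

\section{Related Work}
\label{sec:related}

The worst-case cost of strict scheduling was studied by
McCormick~\cite{mccormick}. Alon and Mohar~\cite{am} showed that
$\Omega(\Delta^2/\log\Delta)$ colors may be needed even at arbitrarily large
girth. A strict schedule with $\Delta^2+1$ colors can be computed in
$\mathrm{poly}(\log\log n)$ CONGEST rounds~\cite{fhn}. For pseudo-scheduling,
\cite{jd} proves that the $d$-band algorithm terminates but does not bound its
running time, and we know of no earlier round bounds. Halld\'orsson, Kortsarz,
Mitra and Tonoyan~\cite{hkmt} study centralized approximation of a link-oriented
relative of the problem.

We cluster the graph by the random shifts of Miller, Peng and Xu~\cite{mpx}, in
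the geometric form of Forster, Gr\"osbacher and de~Vos~\cite{fgv}. It is known
that a small ball meets few such clusters, a fact used for
spanners~\cite{mpvx,en} and sparse partitions~\cite{filtser}. A union bound
makes this true of all balls only when ``few'' is at least logarithmic in $n$.
Moreover, the failures at distant balls can be strongly correlated, so the usual
shattering argument~\cite{beps} does not apply directly. The new steps here are
Lemmas~\ref{lem:chain} and~\ref{lem:hot}, which overcome this for all large
$\Delta$, and the sampling argument of Lemma~\ref{lem:sparse}.

Trying many colors at once is due to Schneider and Wattenhofer~\cite{sw}. Versions
for oriented graphs appear in~\cite{gl,clp}, and the use of shrinking fresh
palettes follows Ghaffari and Lymouri~\cite{gl}. We also use the peeling
procedure of Barenboim and Elkin~\cite{be}, and Newman's method for shortening
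random strings~\cite{newman}, which was applied to coloring in~\cite{hn}. Our lower
bound combines Linial's indistinguishability argument~\cite{linial} with a
quantitative form of the Alon--Mohar theorem.

Besides the Chernoff, Hoeffding and McDiarmid inequalities, we need one result
without proof: the distributed local lemma of Chung, Pettie and Su~\cite{cps}.
Suppose that $n$ events are determined by independent variables, that each has
probability at most $q$ and shares variables with at most $d$ others, and that
$\eu qd^2<1$. Then an assignment avoiding all the events can be found in
$O(1+\log_{1/(\eu qd^2)}n)$ rounds on the dependency graph, with failure
probability at most $n^{-3}$.

\section{Fresh-Palette Algorithm}
\label{sec:palette}

Suppose that a charging of $H$ with load at most $a-1$ has been computed, where
$\Delta\le a\le5\Delta$. Each constraint assigned to a vertex $y$ names one vertex
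whose color $y$ must avoid. Let $A(y)$ be the set of these vertices, and put
$A[y]=A(y)\cup\{y\}$. Then $|A[y]|\le a$, and $A[y]$ lies within distance two
of $y$.

The algorithm runs in phases. A phase with parameters $(D,s)$ starts with at most
$D$ uncolored vertices in every set $A[y]$, and proceeds as follows.
\begin{enumerate}
\item A palette of $s$ colors, never used before, is opened.
\item Every uncolored vertex \emph{proposes} each of these colors independently
  with probability $1/D$.
\item A vertex $y$ \emph{wins} a color iff it proposes that color and no vertex
  of $A(y)$ does. A vertex that wins some color takes the least one.
\end{enumerate}

To set the parameters, let $\eta=1/400$. Fix a constant $T$ such that
$3\eu^{-T/2}\le\eta$ and $\eu^{\tau/2}\ge\tau+1$ for all $\tau\ge T$. Put
$\tau_0=0$ and
\[
  \tau_{i+1}=
  \begin{cases}
    \tau_i+\eta & \text{if } \tau_i<T,\\
    \eu^{\tau_i/2} & \text{otherwise.}
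  \end{cases}
\]
Stop at the first $r$ with $\tau_r\ge\frac15\ln a$, and lower $\tau_r$ to exactly
this value. Clearly $r=O(\log^*\Delta)$. Phase $i$ uses $D_i=a\eu^{-\tau_i}$, so
that $D_0=a$ and $D_r=a^{4/5}$. Its palette size is
\[
  s_i=\Bigl\lceil \eu D_i\ln\frac{D_i}{D_{i+1}-a^{3/4}}\Bigr\rceil
  \quad(i<r),\qquad s_r=\lceil a^{19/20}\rceil .
\]

In phase $i<r$, the \emph{bad event} at $y$ is that more than $D_{i+1}$ vertices
of $A[y]$ remain uncolored. In phase $r$ it is that $y$ remains uncolored. Before
any colors are taken, each phase runs the algorithm of~\cite{cps} on the
proposals, so as to avoid all its bad events.

\subsection{Analysis}

\begin{lemma}
  \label{lem:bad}
  The palettes contain at most $2.74a$ colors in all, and every bad event has
  probability at most $\exp(-\Delta^{1/8})$.
\end{lemma}

\begin{proof}
  Since $D_{i+1}\ge a^{4/5}$, we have
  $\ln\bigl(D_{i+1}/(D_{i+1}-a^{3/4})\bigr)\le2a^{-1/20}$. Hence for $i<r$,
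  \[
    s_i\le \eu a\cdot\eu^{-\tau_i}(\tau_{i+1}-\tau_i)+O(a^{19/20}).
  \]
  The terms $\eu^{-\tau_i}(\tau_{i+1}-\tau_i)$ with $\tau_i<T$ are each at most
  $\eta$, and sum to at most $\eta/(1-\eu^{-\eta})\le1+\eta$. The others are at
  most $\eu^{-\tau_i/2}$, and sum to at most $3\eu^{-T/2}\le\eta$. So every $s_i$
  is at most $a$, and the total is at most $\eu(1+2\eta)a+o(a)\le2.74a$.

  In a phase with parameters $(D,s)$, an uncolored vertex wins a given color with
  probability at least $D^{-1}(1-1/D)^{D-1}\ge1/(\eu D)$. Different colors are
  independent, so it remains uncolored with probability at most
  $\exp(-s/(\eu D))$. In phase $r$ this is at most $\exp(-a^{3/20}/\eu)$, which
  suffices.

  Now take a phase $i<r$, and let $S$ be the set of initially uncolored vertices
  in $A[y]$. The number $U$ of them that remain uncolored has mean at most
  $D_{i+1}-a^{3/4}$, by the choice of $s_i$. Let $W_\alpha\subseteq S$ be the set
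  of winners of color $\alpha$, and put $b=a^{1/8}$. Define $W'_\alpha=W_\alpha$
  if $|W_\alpha|\le b$, and $W'_\alpha=\emptyset$ otherwise. Let
  $U'=|S-\bigcup_\alpha W'_\alpha|$, so that $U\le U'$.

  As $|S|\le D_i$, the probability that more than $b$ vertices of $S$ propose
  $\alpha$ is at most $1/\lceil b\rceil!\le\eu^{-b}$. Thus
  $\mathbb{E}U'\le\mathbb{E}U+a^2\eu^{-b}\le\mathbb{E}U+1$. The sets $W'_\alpha$
  are independent, and changing one of them changes $U'$ by at most $b$.
  McDiarmid's inequality gives
  \[
    \Pr[U>D_{i+1}]\le\exp\Bigl(-\frac{2(a^{3/4}-1)^2}{ab^2}\Bigr)
    \le\exp(-a^{1/4}),
  \]
  which completes the proof. \qed
\end{proof}

\begin{theorem}
  \label{thm:palette}
  With probability $1-O(n^{-2})$, the fresh-palette algorithm satisfies all
  constraints of $H$ with at most $2.74a$ colors. It takes
  \[
    O\bigl((1+\Delta^{-1/8}\log n)\log^*\Delta\bigr)=O(L+\log^*\Delta)
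  \]
  LOCAL rounds.
\end{theorem}

\begin{proof}
  A vertex $y$ never takes the same color as a vertex of $A(y)$. Indeed, the two
  would have had to propose that color in the same phase, and then $y$ would not
  have won it. If no bad event occurs, every phase starts as required and all
  vertices are colored in the end.

  The bad event at $y$ depends only on proposals within distance four of $y$. It
  therefore shares variables with at most $\Delta^9$ others, and a round on the
  dependency graph costs $O(1)$ rounds on $G$. By Lemma~\ref{lem:bad}
  and~\cite{cps}, each of the $O(\log^*\Delta)$ phases takes
  $O(1+\Delta^{-1/8}\log n)$ rounds and fails with probability at most
  $n^{-3}$. \qed
\end{proof}

This already covers the setting of the $d$-band algorithm. Given \emph{any} rooted
spanning tree, the standard charging yields a pseudo-schedule along that tree with
$5.5\Delta$ colors. It takes $O(\log^*\Delta)$ rounds if $\Delta\ge(\ln n)^8$. The
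remaining task is to do without the tree.

\section{Two-Forest Algorithm}
\label{sec:forest}

Put $p=\Delta^{-1/100}$, $R=\lceil400L\rceil$ and $\rho=7\lceil L\rceil$. Call a set
of edges \emph{compact} iff the ends of its edges are pairwise at distance at
most $\rho$.

\begin{enumerate}
\item \emph{Cluster.} Every vertex $z$ independently draws a \emph{shift}
  $\delta_z$ with $\Pr[\delta_z\ge j]=p^j$ for $j=0,1,\dots$. Let
  \[
    f(v)=\max_{z\in V}\,\bigl(\delta_z-\dist(z,v)\bigr).
  \]
  The \emph{center} of $v$ is the least $z$ attaining this maximum, and vertices
  with the same center form a \emph{cluster}. Each $v$ that is not its own center
  chooses as parent a neighbor $w$ in its cluster with $f(w)=f(v)+1$. This gives a
  rooted forest $F$.
\item \emph{Prune.} An edge is \emph{crossing} iff its ends lie in different
  clusters. The crossing edges form a multigraph $\Gamma$ on the clusters. Discard,
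  simultaneously, every edge that is the largest edge of a compact cycle of
  $\Gamma$. (Two parallel edges count as a cycle.) The surviving crossing edges
  are the \emph{connectors}. Let $H$ consist of $F$ and the connectors.
\item \emph{Charge.} A vertex $x$ is \emph{crowded} iff more than $\sqrt\Delta$
  connectors have an end in $N[x]$. A connector is \emph{hot} iff it has an end in
  $N[x]$ for some crowded $x$, and \emph{cold} otherwise. The hot connectors will
  be shown to form a forest $F'$. Root each of its trees at its least vertex. Use
  the standard charging on $F$ and on $F'$, and assign each constraint $(u,v,x)$
  of a cold connector to $x$.
\item \emph{Color.} Run the fresh-palette algorithm.
\end{enumerate}

\subsection{Analysis}

Note that $f\ge0$, and that $f$ changes by at most one along an edge.

\begin{lemma}
  \label{lem:cluster}
  If all shifts are at most $R$, then Step 1 can be carried out in $O(R)$ CONGEST
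  rounds, and $F$ spans each cluster by a tree of depth at most $R$.
\end{lemma}

\begin{proof}
  Let $v$ have center $z\ne v$, and let $w$ follow $v$ on a shortest path to $z$.
  Then $\delta_z-\dist(z,w)=f(v)+1\ge f(w)$. So $z$ attains the maximum at $w$, and
  $f(w)=f(v)+1$. Any vertex attaining the maximum at $w$ therefore attains it at
  $v$ too, so $z$ is also the center of $w$. Hence parents exist, and each is one
  step closer to the center. Also $\dist(z,v)=\delta_z-f(v)\le R$.

  To compute $f$ and the centers, each $v$ starts with the pair $(\delta_v,v)$. In
  each round it keeps the best among its own pair and its neighbors' pairs, the
  latter with their values decreased by one. The correct pairs arrive within $R$
  rounds. \qed
\end{proof}

A \emph{chain} is a sequence $x_1,\dots,x_m$ of vertices with
$\dist(x_i,x_{i+1})\le7$ for all $i<m$. It \emph{sees} a cluster iff the cluster
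has a vertex within distance two of some $x_i$. The next lemma needs no
independence between different places. We count distinct clusters along the whole
chain, and use the fact that $f$ can behave in only a few ways there.

\begin{lemma}
  \label{lem:chain}
  With probability at least $1-2n^{-3}$, all shifts are at most $R$ and, for every
  $m\ge1$, every chain of $m$ vertices sees at most $\Delta^{1/16}(m+L)$ clusters.
\end{lemma}

\begin{proof}
  Since $p^R\le n^{-4}$, some shift exceeds $R$ with probability at most $n^{-3}$.

  Fix a chain $x_1,\dots,x_m$. Fix also nonnegative integers
  $\lambda_1,\dots,\lambda_m$ with $\lambda_1\le R$ and
  $|\lambda_{i+1}-\lambda_i|\le7$. Define
  \[
    \theta_z=\min_i\,\bigl(\lambda_i+\dist(z,x_i)\bigr),\qquad
    Z=\{z\in V:\delta_z\ge\theta_z-4\}.
  \]
  Suppose that $f(x_i)=\lambda_i$ for all $i$. Then $\delta_z\le\theta_z$ for every
  $z$. Furthermore, if $z$ is the center of a vertex $w$ with $\dist(w,x_i)\le2$,
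  then
  \[
    \delta_z-\dist(z,x_i)\ge f(w)-2\ge\lambda_i-4,
  \]
  so $z\in Z$. The chain thus sees at most $|Z|$ clusters.

  The thresholds $\theta_z$ are not random. Conditional on $Z$, the shifts
  therefore remain independent, and each $z\in Z$ has $\delta_z>\theta_z$ with
  probability at least $p^5$. So for any $M$, the probability that
  $f(x_i)=\lambda_i$ for all $i$ and the chain sees at least $M$ clusters is at
  most $\exp(-p^5M)$.

  There are at most $n\Delta^{8(m-1)}$ chains and $(R+1)15^{m-1}$ sequences
  $\lambda$, making at most $n^2\Delta^{9m}$ pairs. When all shifts are at most
  $R$, the values of $f$ along any chain form one of these sequences. Take
  \[
    M=p^{-5}(10m\ln\Delta+5\ln n)\le10\Delta^{1/20}(\ln\Delta)(m+L)
    \le\Delta^{1/16}(m+L).
  \]
  The union bound for this $m$ is $n^{-3}\Delta^{-m}$, and the sum over $m$ is at
  most $n^{-3}$. \qed
\end{proof}

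Call the shifts \emph{good} iff the conclusion of Lemma~\ref{lem:chain} holds.

\begin{lemma}
  \label{lem:hot}
  If the shifts are good, then every component of the subgraph of $G$ formed by
  the hot connectors is a tree with a compact edge set.
\end{lemma}

\begin{proof}
  By Step 2, every compact set of connectors is a forest in $\Gamma$. It is then
  also a forest in $G$, because a cycle of crossing edges in $G$ gives a closed
  trail in $\Gamma$. So it suffices to show that the ends of any path of hot
  connectors are at distance at most $\rho$.

  Let $e_1,\dots,e_j$ be such a path, and put $m=\lceil L\rceil\ge2$. Choose a
  crowded vertex $y_i$ such that $e_i$ has an end in $N[y_i]$. Both ends of $e_i$
  are within distance two of $y_i$, so $\dist(y_i,y_{i+1})\le4$.

  We extract a subsequence, starting from $x_1=y_1$. Given $x_t$, find the last
  $y_i$ within distance three of it. If $i=j$, stop; otherwise put
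  $x_{t+1}=y_{i+1}$. The result is a chain of crowded vertices that are pairwise at
  distance at least four. If it has fewer than $m$ terms, then
  $\dist(y_1,y_j)\le7(m-2)+3$. The ends of the path are then at distance at most
  $7(m-1)\le\rho$, as required.

  Suppose instead that $x_1,\dots,x_m$ exist. Let $K$ be the set of connectors with
  an end in some $N[x_t]$, $t\le m$. No edge meets two of these neighborhoods, so
  $|K|>m\sqrt\Delta$. The ends of the edges in $K$ are pairwise at distance at most
  $7(m-1)+4\le\rho$. Hence $K$ is a forest in $\Gamma$, and it meets more than
  $m\sqrt\Delta$ clusters. The chain sees all of them. But with good shifts it sees
  at most $2m\Delta^{1/16}$ clusters, a contradiction. \qed
\end{proof}

\begin{theorem}
  \label{thm:main}
  For all sufficiently large $\Delta$, the two-forest algorithm takes
  $O(\log_\Delta n+\log^*\Delta)$ LOCAL rounds. With probability at least $1-1/n$,
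  it produces a connected spanning subgraph $H$ and an $H$-pseudo-schedule with at
  most $11\Delta$ colors.
\end{theorem}

\begin{proof}
  Assume that the shifts are good. The minimum spanning tree of $\Gamma$, with
  respect to the order on edges, contains no edge that is largest on a cycle. It
  therefore survives Step 2. Since $F$ spans each cluster, $H$ is connected.

  Step 1 takes $O(R)$ rounds. Step 2 takes $O(\rho)$ rounds, since a compact cycle
  through an edge lies within distance $\rho$ of that edge. Hot connectors are
  recognized in $O(1)$ further rounds. By Lemma~\ref{lem:hot}, each vertex can learn
  its whole tree of $F'$ in $O(\rho)$ rounds. The charging is thus computed in
  $O(L)$ rounds.

  The two forests contribute at most $4\Delta+2$ to the load. If $x$ is crowded, no
  cold connector has an end in $N[x]$; otherwise at most $\sqrt\Delta$ do. Each of
  these assigns at most two constraints to $x$. The load is therefore at most
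  $4\Delta+2\sqrt\Delta+2$. As $4\cdot2.74<11$, Theorem~\ref{thm:palette} finishes
  the proof. \qed
\end{proof}

\section{Short-Message Algorithm}
\label{sec:short}

The pruning step above gathers whole neighborhoods, and it gives no control over
the stretch. In this section we assume $\Delta\ge(\ln n)^{16}$ and remove both
drawbacks. The \emph{type} of a crossing edge is the unordered pair of clusters
that it joins.

\begin{enumerate}
\item \emph{Cluster} as in \S\ref{sec:forest}, obtaining the forest $F$.
\item \emph{Nominate.} A crossing edge is a \emph{candidate} iff, at each of its two
  ends, it is the least incident edge of its type.
\item \emph{Sample.} Every vertex $v$ incident to a candidate sends to each neighbor,
  independently, a uniformly random candidate at $v$ together with its type. The
  receiver \emph{rejects} it iff it also receives a smaller candidate of the same
  type. The candidates never rejected are the \emph{connectors}, and $H$ consists of
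  these and $F$.
\item \emph{Peel.} Form a bipartite graph $J$ as follows. It has a node $\hat v$ for
  each end $v$ of a connector, a node $x$ for each vertex of $G$, and an edge
  $\hat vx$ whenever $vx\in E$. Repeatedly remove all nodes of current degree at
  most $\Delta^{3/4}$. Orient each edge of $J$ away from the end removed first,
  breaking ties toward $\hat v$.
\item \emph{Charge.} Use the standard charging on $F$. Assign a constraint $(u,v,x)$
  of a connector to $u$ if $x\ne v$ and the edge $\hat vx$ points to $x$. Otherwise
  assign it to $x$.
\item \emph{Color} by the fresh-palette algorithm, implemented as in the proof of
  Theorem~\ref{thm:short}.
\end{enumerate}

\subsection{Analysis}

Put $k=\Delta^{1/8}$, and note that $1+L\le\ln n\le\Delta^{1/16}$. With good shifts,
Lemma~\ref{lem:chain} for $m=1$ shows that every ball of radius two meets at most
$k$ clusters. Each vertex is then incident to at most $k$ candidates, all of
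different types.

\begin{lemma}
  \label{lem:sparse}
  If the shifts are good, then with probability at least $1-2n^{-6}$ every subgraph
  of $J$ has average degree at most $2\sqrt\Delta$.
\end{lemma}

\begin{proof}
  Let $h=\lceil8k\ln n\rceil$, so that $k^2(h+1)\le10\Delta^{7/16}\le\sqrt\Delta$.
  An \emph{offer} at $x$ is a pair $(v,e)$, where $v$ is a neighbor of $x$ and $e$ is
  a candidate at $v$. It is \emph{late} at $x$ iff at least $h$ offers at $x$ have an
  edge of the same type that is smaller than $e$. The offers at $x$ have at most $k^2$
  types, and each edge occurs in at most two of them. Hence at most $k^2(h+1)$ offers
  at $x$ are not late.

  Each offer at $x$ is actually sent to $x$ with probability at least $1/k$. We claim
  that the following hold with the stated probability.
  \begin{enumerate}
  \item[(i)] For each $x$ and each type with at least $h$ offers at $x$, one of the
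    $h$ smallest is sent to $x$. (Ties are broken in a fixed way.)
  \item[(ii)] Each pair $(v,e)$ that is late at $h$ or more neighbors of $v$ is sent
    to one of these neighbors.
  \end{enumerate}
  The trials in (i) have distinct senders and those in (ii) have distinct receivers,
  so in both cases they are independent. Each instance thus fails with probability at
  most $(1-1/k)^h\le n^{-8}$. There are at most $2n^2$ instances, which proves the
  claim.

  By (i), a late offer is rejected whenever it is sent. By (ii), then, if $e$ is a
  connector at $v$, the pair $(v,e)$ is late at fewer than $h$ neighbors of $v$. For
  the sake of argument, orient $\hat vx$ toward $x$ if $(v,e)$ is late at $x$ for some
  connector $e$ at $v$, and toward $\hat v$ otherwise. Then $\hat v$ has out-degree at
  most $kh$. Each edge leaving $x$ accounts for a different offer that is not late at
  $x$, so $x$ has out-degree at most $k^2(h+1)$. All out-degrees are at most
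  $\sqrt\Delta$, and the lemma follows. \qed
\end{proof}

\begin{theorem}
  \label{thm:short}
  Let $\Delta$ be sufficiently large and at least $(\ln n)^{16}$. There is a
  randomized CONGEST algorithm that takes $O(\log_\Delta n+\log^*\Delta)$ rounds and,
  with probability at least $1-1/n$, produces an $H$-pseudo-schedule with at most
  $5.5\Delta$ colors and stretch $O(\log_\Delta n)$.
\end{theorem}

\begin{proof}
  Assume the conclusions of Lemmas~\ref{lem:chain} and~\ref{lem:sparse}. The least
  edge of each type is a candidate and is never rejected. Any two adjacent clusters
  are therefore joined by a connector. So the ends of every edge of $G$ are joined in
  $H$ by a path of length at most $4R+1$.

  Each peeling step leaves at most a fraction $2\Delta^{-1/4}$ of the remaining nodes
  of $J$. The peeling thus ends after $O(L)$ steps, with all out-degrees at most
  $\Delta^{3/4}$. The connectors assign to a vertex at most $k+k\Delta^{3/4}$
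  constraints in the role of $x$, and at most $k\Delta^{3/4}$ in the role of $u$. The
  total load is at most $2\Delta+1+3\Delta^{7/8}$, and $2\cdot2.74<5.5$. Steps 1--5
  use only $O(\log n)$-bit messages.

  It remains to implement the coloring. By Lemma~\ref{lem:bad}, every bad event now has
  probability at most $\exp(-\ln^2n)$, so the local lemma can be omitted. If a phase has
  $s>15D\ln n$, we use only $\lceil15D\ln n\rceil$ of its colors and then stop. Each
  vertex remains uncolored after such a phase with probability at most $n^{-5}$. By the
  Chernoff bound, with probability $1-O(n^{-2})$ no vertex makes more than $O(\log n)$
  proposals in any phase.

  Suppose that every vertex $v$ knows the proposals of its neighbors. It sends each
  neighbor $y$ one bit per proposal of $y$. The bit says whether that color is blocked
  by a constraint with middle vertex $v$ that is assigned to $y$. This tells $y$ which
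  colors it wins. So the proposals themselves are the only long messages. They are
  determined by the sender's random tape and one bit saying whether it is still
  uncolored. The whole algorithm fails with probability at most $1/(2n)$, and we finish
  by shortening the tapes.

  Let $K=n^5$. Build a table that holds $K$ independent random tapes for each possible
  identifier, indexed by $\mathbb{Z}_K$. Each vertex will choose a uniformly random
  index, announce it to its neighbors, and use the corresponding tape. Fix an input
  graph with identifiers. For $\mathbf{j}\in\mathbb{Z}_K^V$, let $\phi(\mathbf{j})$
  indicate that the algorithm fails with indices $\mathbf{j}$. The failure probability
  $\Phi$ given the table is the average over $\mathbf{j}$ of
  \[
    \Phi_{\mathbf{j}}=\frac1K\sum_{i\in\mathbb{Z}_K}
    \phi\bigl(\mathbf{j}+(i,\dots,i)\bigr).
  \]
  The $K$ terms of this sum use disjoint tapes, so they are independent indicators of
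  mean at most $1/(2n)$. By convexity, Hoeffding's bound on the moment generating
  function of each $\Phi_{\mathbf{j}}$ holds for $\Phi$ as well. Hence $\Phi>1/n$ with
  probability at most $\exp(-K/(2n^2))=\exp(-n^3/2)$. There are only $2^{O(n^2)}$
  inputs, so some table has $\Phi\le1/n$ for all of them. We build that table into the
  algorithm. \qed
\end{proof}

If the vertices share a source of randomness, the table is unnecessary.

\section{Lower Bound}
\label{sec:lower}

A vertex may give up a link only if the link lies on a cycle. We show that many colors
are needed until cycles come into view. Put $q_\Delta=10^{-4}\Delta^2/\ln\Delta$. The
following is the bound of Alon and Mohar~\cite{am}; we include a proof because we need
to control the number of vertices.

\begin{lemma}
  \label{lem:girth}
  For every integer $g\ge3$ there is a connected graph with at most $\Delta^{g+4}$
  vertices, all degrees less than $\Delta$ and no cycle of length at most $g$, that has
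  no strict schedule with at most $q_\Delta$ colors.
\end{lemma}

\begin{proof}
  Let $N=\Delta^{g+3}$. Take sets $P$ and $Q$ of $N$ vertices each, and join each pair
  in $P\times Q$ independently with probability $\pi=\Delta/(4N)$. The expected number
  of vertices of degree at least $\Delta$ is at most $2N(\eu/4)^\Delta\le N/\Delta^3$.
  The expected number of cycles of length at most $g$ is at most
  $\sum_{\ell=3}^g(2N\pi)^\ell\le N/\Delta^3$. So with probability at least
  $1-2/\Delta$, deleting at most $N/\Delta^2$ vertices removes all of these.

  Let $s=\lceil2048N\ln\Delta/\Delta^2\rceil$, and fix $S\subseteq P$ of size $s$. As
  $s\pi$ is small, each vertex of $Q$ has two or more neighbors in $S$ with probability
  at least $\binom s2\pi^2(1-\pi)^{s-2}\ge(s\pi)^2/4$. The number of such vertices is
  binomial with mean $\mu\ge N(s\pi)^2/4\ge32s\ln\Delta$. It is below $\mu/2$ with
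  probability at most $\eu^{-\mu/8}\le\Delta^{-4s}$. There are at most
  $(\eu N/s)^s\le\Delta^{2s}$ sets $S$, and $\mu/2>N/\Delta^2$.

  So with positive probability, after the deletions, any $s$ remaining vertices of $P$
  include two with a common neighbor. A strict schedule then needs at least
  $N/(2s)>q_\Delta$ colors. Take a component that needs the most colors. \qed
\end{proof}

\begin{theorem}
  \label{thm:lower}
  Let $\Delta$ be sufficiently large, let $t\ge0$ be an integer, and let
  $n\ge\Delta^{6t+27}$.
  \begin{enumerate}
  \item[(a)] For every $t$-round randomized LOCAL algorithm with at most $q_\Delta$
    colors, there is an $n$-vertex tree of maximum degree $\Delta$ on which it produces
    a pseudo-schedule with probability at most $\exp(-n^{1/3}/3)$.
  \item[(b)] Some connected $n$-vertex graph of maximum degree $\Delta$ has no
    pseudo-schedule with at most $q_\Delta$ colors and stretch at most $2t+4$.
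  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $G_0$ be given by Lemma~\ref{lem:girth} with $g=2t+5$. It has $n_0\le n^{1/3}$
  vertices. It is not a tree, since a tree of maximum degree at most $\Delta$ has a
  strict schedule with $\Delta+1\le q_\Delta$ colors.

  For (a), we may assume that the algorithm always outputs a color from its palette. Take
  $M=\lfloor n/(2n_0)\rfloor$ copies of $G_0$ with disjoint sets of identifiers from
  $\{1,\dots,n\}$. Run the algorithm on each copy, with the parameters $n$ and $\Delta$.
  The output is never a strict schedule. So the $j$th copy has a vertex $v_j$ such that
  $N[v_j]$ contains a repeated color with probability at least $1/n_0$.

  The ball of radius $t+2$ about $v_j$ induces a tree $B_j$. Since $G_0$ is connected
  and is not a tree, $B_j$ has a leaf $w_j$ at distance exactly $t+2$ from $v_j$. At
  least $n/2$ identifiers occur in no $B_j$. On these, build any tree of maximum degree
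  $\Delta$. At least half of its vertices have degree at most two, so we can join the
  $w_j$ to distinct such vertices. The result is an $n$-vertex tree of maximum degree
  $\Delta$.

  The colors on $N[v_j]$ depend only on the initial knowledge and random bits of vertices
  within distance $t+1$ of $v_j$. They thus have the same distribution in the tree as in
  the $j$th copy, and they are independent for different $j$. On a tree, a
  pseudo-schedule must make every edge nonconflicting in both directions, so no closed
  neighborhood may contain a repeated color. The success probability is therefore at most
  \[
    (1-1/n_0)^M\le\exp\bigl(-n/(3n_0^2)\bigr)\le\exp(-n^{1/3}/3).
  \]

  For (b), join a vertex of $G_0$ to a leaf of a tree with $n-n_0$ vertices and maximum
  degree $\Delta$. In this graph, the only path of length at most $2t+4$ between adjacent
  vertices is the edge itself. A pseudo-schedule with that stretch is therefore strict,
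  and needs more than $q_\Delta$ colors. \qed
\end{proof}

If $\Delta\le n^{1/\log^*n}$, then $\log^*\Delta\le L$. Theorems~\ref{thm:main}
and~\ref{thm:lower} then give the exact order of the running time.

\begin{corollary}
  Let $\Delta$ be sufficiently large and at most $n^{1/\log^*n}$. For every $q$ with
  $11\Delta\le q\le10^{-4}\Delta^2/\ln\Delta$, the randomized LOCAL complexity of finding
  a pseudo-schedule with $q$ colors is $\Theta(\log_\Delta n)$.
\end{corollary}

\section{Conclusion}
\label{sec:conc}

A frame of linear length does not require global coordination. Unless the degree exceeds
$n^{1/\log^*n}$, it requires a view of radius $\Theta(\log_\Delta n)$, and nearly all of
the advantage over strict scheduling appears at that radius.

Several questions remain. We do not know whether the $\log^*\Delta$ term is needed for
larger degrees, or whether a deterministic algorithm can match our running time. The
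constants $11$ and $5.5$ exceed the centralized constant $2$ of~\cite{jd}, and we have no
lower bound that separates the two settings. Finally, our algorithms, like the $d$-band
algorithm, assume reliable message exchange while the schedule is being built. The cost of
building it over the contended medium itself has yet to be determined.

\end{document}
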